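\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\NN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}

\title{A short proof of energy decay for the elastic Bresse system\\
with one local damping on the shear angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the decay estimates of Noun and Wehbe \cite{NW} for the Bresse system with constant elastic coefficients and one frictional damping, acting on the shear angle and effective on a subinterval. The boundary conditions are fully Dirichlet, or Dirichlet--Neumann--Neumann with $lL\notin\pi\mathbb Z$, where $l$ is the curvature and $L$ the length. Let $m\in\{0,1,2\}$ count how many of the shear and bending speeds differ from the longitudinal speed. The energy decays exponentially if $m=0$, and is $O(t^{-1/m})$ for regular data otherwise. One argument covers all three cases. It replaces the multiplier estimates by two linear identities, read in the sense of distributions, and Gronwall's inequality. For the Dirichlet--Neumann--Neumann conditions we also show that the polynomial rates are optimal.

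\medskip\noindent
\textbf{R\'esum\'e.} Nous donnons une preuve courte, sans multiplicateurs, des estimations de d\'ecroissance de \cite{NW} pour le syst\`eme de Bresse localement amorti, sous les m\^emes hypoth\`eses. Pour les conditions de Dirichlet--Neumann--Neumann, les taux polynomiaux obtenus ici sont optimaux.
\end{abstract}

\section{Introduction}

This note concerns a circular beam in which friction acts only on the shear angle, and possibly only on a small part of the beam. The model is the Bresse system on $(0,L)\times(0,\infty)$,
\begin{align}
\rho_1\varphi_{tt}-\kappa(\varphi_x+\psi+l\omega)_x-\kappa_0l(\omega_x-l\varphi)&=0,\label{b1}\\
\rho_2\psi_{tt}-b\psi_{xx}+\kappa(\varphi_x+\psi+l\omega)+a(x)\psi_t&=0,\label{b2}\\
\rho_1\omega_{tt}-\kappa_0(\omega_x-l\varphi)_x+\kappa l(\varphi_x+\psi+l\omega)&=0,\label{b3}
\end{align}
with one of two sets of boundary conditions, indexed by $j$:
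\begin{align}
\varphi=\psi_x=\omega_x&=0\quad\text{at }x=0,L &&(j=1),\label{dnn}\\
\varphi=\psi=\omega&=0\quad\text{at }x=0,L &&(j=2).\label{ddd}
\end{align}
The unknowns are the vertical displacement $\varphi$, the shear angle $\psi$ and the longitudinal displacement $\omega$. The constants $\rho_1,\rho_2,\kappa,\kappa_0,b,l$ are positive. The coefficient $a\in L^\infty(0,L)$ is nonnegative, and $a\ge a_0>0$ on an interval $I=(\alpha,\beta)$, where $0\le\alpha<\beta\le L$. For $j=1$ we assume, as in \cite{NW}, that $lL\notin\pi\mathbb Z$. These hypotheses hold throughout. We denote the shear, bending and longitudinal speeds by $c_1,c_2,c_3$, and define an integer $m$:
\[
c_1=\sqrt{\kappa/\rho_1},\qquad c_2=\sqrt{b/\rho_2},\qquad c_3=\sqrt{\kappa_0/\rho_1},\qquad
m=\#\{k\in\{1,2\}:c_k\ne c_3\}.
\]

For constant $a$, Alabau-Boussouira, Mu\~noz Rivera and Almeida J\'unior \cite{AMA} proved exponential decay when the three speeds agree, and polynomial decay otherwise. Fatori and Monteiro \cite{FM} improved the polynomial result and addressed optimality. Local damping was treated by Noun and Wehbe \cite{NW}. Their energy decay rate is exponential for equal speeds, $t^{-1}$ if $c_1=c_3\ne c_2$, and $t^{-1/2}$ if $c_1\ne c_3$. Their proof of the last case goes through six lemmas on local $L^2$ norms, two of which are inductions on the exponents, and ends with piecewise multipliers. Multiplier estimates are also the tool of later work on related dampings: local heat conduction \cite{NaW}, memory \cite{AGW}, and local friction on the longitudinal displacement \cite{AB}.

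Here we prove these rates by a single argument, and the only local $L^2$ estimate we need is the one supplied by the dissipation. Once their oscillating phases are removed, the Riemann invariants of an approximate eigenfunction are bounded in $H^1$. It is therefore enough to show that they tend to zero on $I$ \emph{as distributions}. Convergence of distributions survives differentiation, so it passes from one unknown to the next directly through the equations.

For $m\ge1$ the resulting rate is $t^{-1/m}$. This contains the rates of \cite{NW}, and replaces $t^{-1/2}$ by $t^{-1}$ when $c_2=c_3\ne c_1$. That is the physical case, since $c_2^2$ and $c_3^2$ both equal Young's modulus divided by the density. For $j=1$ we also recover the lack of exponential stability stated in \cite{NW}, and show that $t^{-1/m}$ is optimal. We claim no lower bound for $j=2$.

The ingredients have precedents. Reducing a one-dimensional hyperbolic system to its diagonal part at high frequency is classical; see Neves, Ribeiro and Lopes \cite{NRL}. Recovering unobserved components by differentiating the equations is dual to the algebraic solvability used by Alabau-Boussouira, Coron and Olive \cite{ACO}. The contradiction framework is that of \cite{NW}, and trigonometric modes are the usual way to disprove exponential stability, as in \cite{AMA}. Our contribution is the weak convergence argument of Lemma~\ref{weak} and its use in place of the multipliers.

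\medskip
We now fix the functional setting. Functions are complex valued, and a prime denotes $\partial_x$. We take as unknowns the velocities and the stresses:
\begin{equation}\label{Y}
Y=(u,v,z,S,M,N)=\bigl(\varphi_t,\ \psi_t,\ \omega_t,\ \kappa(\varphi_x+\psi+l\omega),\ b\psi_x,\ \kappa_0(\omega_x-l\varphi)\bigr).
\end{equation}
Give $\mathbb C^6$ the Hermitian norm
\[
\abs Y^2=\rho_1\abs u^2+\rho_2\abs v^2+\rho_1\abs z^2+\kappa^{-1}\abs S^2+b^{-1}\abs M^2+\kappa_0^{-1}\abs N^2,
\]
and let $\norm\cdot$ and $\langle\cdot,\cdot\rangle$ be the corresponding norm and inner product of $L^2(0,L;\mathbb C^6)$. The energy is $E(t)=\frac12\norm{Y(t)}^2$. The system becomes $Y_t=AY$, where $A=A_0-B$, $A_0=P\partial_x+Q$, and
\begin{align*}
PY&=(S/\rho_1,\ M/\rho_2,\ N/\rho_1,\ \kappa u,\ bv,\ \kappa_0z),\\
QY&=(lN/\rho_1,\ -S/\rho_2,\ -lS/\rho_1,\ \kappa(v+lz),\ 0,\ -\kappa_0lu),\\
BY&=(0,\ av/\rho_2,\ 0,\ 0,\ 0,\ 0).
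\end{align*}
The domain $D(A)=D(A_0)$ consists of the $Y\in(H^1)^6$ with $u,M,N\in H^1_0$ if $j=1$, and with $u,v,z\in H^1_0$ if $j=2$.

The matrix $P$ is self-adjoint with eigenvalues $\pm c_1,\pm c_2,\pm c_3$, and $Q$ is skew-adjoint. In each of the pairs $(u,S)$, $(v,M)$, $(z,N)$, one member ranges over $H^1_0$ and the other over $H^1$. Hence $P\partial_x$ and $A_0$ are skew-adjoint. The operator $B$ is bounded and self-adjoint, and
\begin{equation}\label{diss}
-\re\langle AY,Y\rangle=\langle BY,Y\rangle=\int_0^La\abs v^2\,dx .
\end{equation}
So $A$ generates a contraction semigroup. Its resolvent is compact because $D(A)\subset(H^1)^6$.

The initial data $U_0=(\varphi_0,\psi_0,\omega_0,\varphi_1,\psi_1,\omega_1)$ are taken in
\[
\HH_1=H^1_0\times(H^1)^2\times(L^2)^3\qquad\text{or}\qquad\HH_2=(H^1_0)^3\times(L^2)^3 .
\]
Formula \eqref{Y} associates a vector $Y_0$ with $U_0$. The solution is given by $Y(t)=e^{tA}Y_0$ and $(\varphi,\psi,\omega)=(\varphi_0,\psi_0,\omega_0)+\int_0^t(u,v,z)\,ds$. The regular data are
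\[
\RR_j=\{U_0\in\HH_j:Y_0\in D(A)\},\qquad \norm{U_0}_\RR^2=\norm{Y_0}^2+\norm{AY_0}^2 .
\]
These classes contain the energy spaces and the operator domains of \cite{NW}, and on those domains $\norm\cdot_\RR$ is the graph norm. For $j=1$, \cite{NW} also requires $\psi$, $\omega$ and their velocities to have mean zero. We drop this requirement, which the flow need not preserve when $a$ is not constant.

\section{Exponential and polynomial stability}

Everything below rests on writing the equation $(i\lambda-A)Y=F$, with $\lambda\in\mathbb R$, as a differential equation in $x$:
\begin{equation}\label{ode}
Y'=P^{-1}(i\lambda-Q)Y+G,\qquad G=(g_1,\dots,g_6)=P^{-1}(BY-F).
\end{equation}
In components,
\begin{equation}\label{six}
\begin{aligned}
u'&=i\lambda S/\kappa-v-lz+g_1,&\qquad S'&=i\lambda\rho_1u-lN+g_4,\\
v'&=i\lambda M/b+g_2,& M'&=i\lambda\rho_2v+S+g_5,\\
z'&=i\lambda N/\kappa_0+lu+g_3,& N'&=i\lambda\rho_1z+lS+g_6.
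\end{aligned}
\end{equation}
Differentiate the equations for $v'$ and $S'$, and substitute those for $M'$, $u'$ and $N'$. This gives, in the sense of distributions,
\begin{align}
v''+\lambda^2c_2^{-2}v&=i\lambda b^{-1}(S+g_5)+g_2',\label{vS}\\
S''+\lambda^2c_1^{-2}S&=-i\lambda\rho_1(2lz+v-g_1)-l^2S-lg_6+g_4'.\label{Sz}
\end{align}
For $\lambda\ne0$, the first identity recovers $S$ from the damped component $v$, and the second then recovers $z$.

\begin{theorem}[Exponential decay rate]\label{exp}
Let $j\in\{1,2\}$ and $m=0$, that is, $\kappa=\kappa_0$ and $\rho_1/\rho_2=\kappa/b$. There are $C,\delta>0$ such that, for every $U_0\in\HH_j$,
\[
E(t)\le Ce^{-\delta t}E(0),\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
We reduce the decay to a resolvent bound. The reduction is valid for every $m$.

Suppose that $AY=i\lambda Y$ with $\lambda\in\mathbb R$. By \eqref{diss}, $BY=0$ and $v=0$ on $I$. Thus $G=0$, and $Y$ solves a linear differential equation with constant coefficients. It is therefore analytic, and $v=0$ on $(0,L)$.

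If $\lambda\ne0$, then \eqref{vS} gives $S=0$ and \eqref{Sz} gives $z=0$. By \eqref{six}, $M=0$ and $u'=0$. As $u(0)=0$, we get $u=0$, and the equation for $S'$ gives $N=0$. So $Y=0$.

If $\lambda=0$, then $u'=-lz$, $z'=lu$ and $u(0)=0$, whence $(u,z)=z(0)(-\sin lx,\cos lx)$. Here $z(0)=0$: for $j=2$ this is a boundary condition, and for $j=1$ it follows from $u(L)=0$ and $\sin lL\ne0$. So every $Y\in\ker A$ has $u=v=z=0$, and also $A^*Y=-AY-2BY=0$.

It follows that $X=(\ker A)^\perp$ is invariant under $e^{tA}$, contains the range of $A$, and contains every vector whose last three components vanish. For $U_0\in\HH_j$, the vector $Y_0$ has the same last three components as $A(\varphi_0,\psi_0,\omega_0,0,0,0)$, so $Y_0\in X$. The restriction $\cA$ of $A$ to $X$ has compact resolvent and no imaginary eigenvalue. Hence
\begin{equation}\tag{H1}\label{H1}
i\mathbb R\subset\rho(\cA).
\end{equation}
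In the proof of Theorem~\ref{poly} we show, for each $m\in\{0,1,2\}$, that
\begin{equation}\tag{H2}\label{H2}
\norm{(i\lambda-\cA)^{-1}}=O(\abs\lambda^{2m})\qquad\text{as }\abs\lambda\to\infty .
\end{equation}
By the theorem of Huang \cite{H} and Pr\"uss \cite{P}, a contraction semigroup on a Hilbert space whose generator satisfies \eqref{H1}, and \eqref{H2} with $m=0$, is exponentially stable.
\end{proof}

The next theorem is not used in the proof of the decay estimates.

\begin{theorem}[Non-exponential decay and optimality]\label{opt}
Let $j=1$ and $m\ge1$. For every $t>0$, the supremum of $E(t)/E(0)$ over data of positive energy equals $1$. Moreover, there is $\delta>0$ such that, for every $t\ge1$, some $U_0\in\RR_1$ of positive energy satisfies
\[
E(t)\ge\delta\,t^{-1/m}\norm{U_0}_\RR^2 .
\]
\end{theorem}

\begin{proof}
Put $c=c_3$ if $c_3\ne c_2$, and $c=c_1$ otherwise. Then $c\ne c_2$, and also $c\ne c_1$ if $m=2$.

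Let $n$ be a large integer and $\mu=n\pi/L$. The vectors with $u,M,N\in\mathbb C\sin\mu x$ and $v,z,S\in\mathbb C\cos\mu x$ form a six-dimensional subspace of $D(A)$, invariant under $P\partial_x$ and $Q$. On it, $P\partial_x$ has eigenvalues $\pm ic_k\mu$, $k=1,2,3$. By Weyl's inequality, adding the skew-adjoint matrix $Q$ moves these eigenvalues by at most its norm. So this subspace contains a unit vector $Y=(u,v,z,S,M,N)$ with $A_0Y=i\lambda Y$ and $\lambda=c\mu+O(1)$. It solves \eqref{six} with $G=0$, and \eqref{vS}--\eqref{Sz} become
\[
(\lambda^2c_2^{-2}-\mu^2)\,v=i\lambda S/b,\qquad
(\lambda^2c_1^{-2}-\mu^2+l^2)\,S=-i\lambda\rho_1(2lz+v).
\]
The first relation gives $\norm v_{L^2}\le Cn^{-1}\norm S_{L^2}$. If $m=2$, the second gives $\norm S_{L^2}\le Cn^{-1}$. In both cases $\langle BY,Y\rangle\le Cn^{-2m}$.

The difference $Z(t)=e^{tA}Y-e^{i\lambda t}Y$ satisfies $Z(0)=0$ and $Z_t=AZ-e^{i\lambda t}BY$. Therefore
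\[
\frac d{dt}\norm Z^2\le-2\langle BZ,Z\rangle+2\langle BZ,Z\rangle^{1/2}\langle BY,Y\rangle^{1/2}\le\tfrac12\langle BY,Y\rangle,
\]
and so $\norm{e^{tA}Y}\ge1-C\sqrt t\,n^{-m}$.

By the last three rows of $A_0Y=i\lambda Y$, the vector $Y$ is associated with the datum $U_0=\bigl(\frac u{i\lambda},\frac v{i\lambda},\frac z{i\lambda},u,v,z\bigr)\in\RR_1$. This datum has $\norm{U_0}_\RR\le Cn$, and it also meets the mean-zero requirement of \cite{NW}. Letting $n\to\infty$ proves the first assertion. For the second, take $n=\lceil Kt^{1/(2m)}\rceil$ with $K$ a large constant. Then $E(t)\ge1/8$ and $\norm{U_0}_\RR^2\le Ct^{1/m}$.
\end{proof}

\begin{theorem}[Polynomial decay rate]\label{poly}
Let $j\in\{1,2\}$ and $m\ge1$. There is $C>0$ such that, for every $U_0\in\RR_j$,
\[
E(t)\le C\,t^{-1/m}\norm{U_0}_\RR^2,\qquad t>0 .
\]
Thus the rate is $t^{-1}$ if $\kappa=\kappa_0$ or $\rho_1/\rho_2=\kappa_0/b$, and $t^{-1/2}$ otherwise.
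\end{theorem}

We prove \eqref{H2} by contradiction, allowing any $m\in\{0,1,2\}$. If it fails, there are $\lambda_n\in\mathbb R\setminus\{0\}$ and $Y_n\in D(A)$ such that
\[
\abs{\lambda_n}\to\infty,\qquad\norm{Y_n}=1,\qquad F_n=(i\lambda_n-A)Y_n,\quad \norm{F_n}=o(\abs{\lambda_n}^{-2m}).
\]
We omit the index $n$ from now on; all limits are taken as $n\to\infty$. By \eqref{diss}, $\int_0^La\abs v^2\,dx=\re\langle F,Y\rangle=o(\abs\lambda^{-2m})$. Since $a$ is bounded, and $a\ge a_0$ on $I$, this yields
\begin{equation}\label{small}
\norm v_{L^2(I)}+\norm G=o(\abs\lambda^{-m}).
\end{equation}

\begin{lemma}\label{weak}
For each $\sigma\in\{\pm1/c_1,\pm1/c_2,\pm1/c_3\}$, we have $e^{-i\lambda\sigma x}Y\to0$ in $\mathcal D'(I)$.
\end{lemma}

\begin{proof}
For $k=1,2$, put $\varepsilon_k=0$ if $\abs\sigma=1/c_k$, and $\varepsilon_k=1$ otherwise. Then
\begin{equation}\label{count}
\varepsilon_1+\varepsilon_2\le m .
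\end{equation}
Indeed, equality holds if $\abs\sigma=1/c_3$. If not, then $\abs\sigma=1/c_k$ for some $k\in\{1,2\}$ with $c_k\ne c_3$, so that $\varepsilon_k=0$ and $m\ge1$.

For $s\in\mathbb Z$, let $\NN_s$ be the vector space of sequences $y$ of distributions on $I$ such that
\[
\lambda^{-s}e^{-i\lambda\sigma x}y\to0\quad\text{in }\mathcal D'(I).
\]
It contains every sequence that is $o(\abs\lambda^s)$ in $L^2(I)$, and $\NN_s\subset\NN_{s+1}=\lambda\NN_s$. The operator $T=\partial_x-i\lambda\sigma$ maps $\NN_s$ into itself, because $e^{-i\lambda\sigma x}Ty=(e^{-i\lambda\sigma x}y)'$. Since
\[
\partial_x=T+i\lambda\sigma,\qquad
\partial_x^2+\lambda^2c_k^{-2}=T^2+2i\lambda\sigma T+\lambda^2(c_k^{-2}-\sigma^2),
\]
we obtain, for $k=1,2$,
\begin{equation}\label{rule}
y\in\NN_s\quad\Longrightarrow\quad y'\in\NN_{s+1}\quad\text{and}\quad y''+\lambda^2c_k^{-2}y\in\NN_{s+1+\varepsilon_k}.
\end{equation}

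By \eqref{small}, $v$ and $g_1,\dots,g_6$ lie in $\NN_{-m}$. Apply \eqref{rule} to \eqref{vS} and then to \eqref{Sz}, dividing each time by $\lambda$. This gives
\[
S\in\NN_{\varepsilon_2-m},\qquad\text{and then}\qquad z\in\NN_{\varepsilon_1+\varepsilon_2-m}.
\]
By \eqref{count}, $v,S,z\in\NN_0$, and so $v',S',z'\in\NN_1$. Also $u,N\in\NN_1$, as they are bounded in $L^2$. The equations for $v'$, $S'$, $z'$ in \eqref{six} now give $\lambda M,\lambda u,\lambda N\in\NN_1$. Hence all six components of $Y$ lie in $\NN_0$.
\end{proof}

\begin{lemma}\label{slow}
The sequence $W(x)=e^{-i\lambda xP^{-1}}Y(x)$ is bounded in $H^1(0,L;\mathbb C^6)$. Moreover, there is $C$ independent of $n$ such that, for every $x_0\in[0,L]$,
\begin{equation}\label{gron}
\norm Y\le C\bigl(\abs{W(x_0)}+\norm G\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $e^{-i\lambda xP^{-1}}$ is unitary, so $\abs W=\abs Y$. By \eqref{ode}, $W'=e^{-i\lambda xP^{-1}}(G-P^{-1}QY)$, so $\abs{W'}\le C\abs W+\abs G$. This gives the $H^1$ bound, and Gronwall's inequality on each side of $x_0$ gives \eqref{gron}.
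\end{proof}

\begin{proof}[Proof of \eqref{H2} and of Theorem~\ref{poly}]
Let $\Pi_\sigma$ be the spectral projections of $P^{-1}$, whose eigenvalues are the numbers $\sigma$ of Lemma~\ref{weak}. By that lemma,
\[
W=\sum_\sigma\Pi_\sigma\bigl(e^{-i\lambda\sigma x}Y\bigr)\to0\quad\text{in }\mathcal D'(I).
\]
By Lemma~\ref{slow} and the compact embedding $H^1(0,L)\subset C([0,L])$, a subsequence of $W$ converges uniformly. Its limit must vanish on $I$. Take $x_0\in I$ in \eqref{gron} and use \eqref{small}: along this subsequence $\norm Y\to0$, although $\norm Y=1$. This proves \eqref{H2} for every $m$, and so completes the proof of Theorem~\ref{exp}.

Now let $m\ge1$. The theorem of Borichev and Tomilov \cite[Theorem 2.4]{BT} says that if $\cA$ generates a bounded semigroup on a Hilbert space, $i\mathbb R\subset\rho(\cA)$, and $\norm{(i\lambda-\cA)^{-1}}=O(\abs\lambda^r)$ as $\abs\lambda\to\infty$ for some $r>0$, then $\norm{e^{t\cA}\cA^{-1}}\le Ct^{-1/r}$ for $t>0$. We apply it with $r=2m$. For $U_0\in\RR_j$ we have $Y_0\in D(A)\cap X=D(\cA)$, and therefore
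\[
E(t)=\tfrac12\norm{e^{t\cA}\cA^{-1}AY_0}^2\le Ct^{-1/m}\norm{U_0}_\RR^2 .\qedhere
\]
\end{proof}

\end{document}
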